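# Cutoff of the Gibbs Sampler for Gaussian Targets under the Product Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs sampler is among the most widely used sampling algorithms, yet even for Gaussian targets its sharp mixing time is known only in special cases. We determine it for an arbitrary precision matrix, with no assumption of sparsity, sign or conditioning, when the chain starts from a typical point of the target or from its mode. The results have two sides. (i) *For the theory of Markov chains*, we prove that total variation cutoff occurs if and only if Peres' product condition holds. (ii) *For sampling*, we give the cutoff time. From a typical point it is an explicit function of the spectrum. From the mode it is read off the last-iterate risk of stochastic gradient descent on a noiseless least-squares problem, and it can be strictly later than for the Langevin diffusion.

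## 1 Introduction

The random-scan Gibbs sampler repeatedly picks a coordinate and redraws it from its conditional law. Gaussian targets play the same role for this algorithm as least-squares does for stochastic gradient descent (SGD): they are the basic model, and they arise directly in Bayesian regression, spatial statistics and statistical physics. Their asymptotic rate of convergence has been known for thirty years [1, 18]. In high dimension, however, this rate does not say when the chain is close to equilibrium.

Many high-dimensional chains converge abruptly, a phenomenon called *cutoff*. Peres proposed a criterion for it, the *product condition*: the spectral gap times the mixing time should diverge. The criterion is correct for reversible chains in $L^p$ with $p>1$ [8], but it fails in general in total variation [12, Ch. 18]. It therefore has to be decided class by class. Is it correct for Gaussian Gibbs samplers?

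For the Langevin diffusion the answer is classical, because the eigendirections of the target evolve independently. The Gibbs sampler couples them through its random choice of coordinates. Its law is a mixture of Gaussians, some of them singular. The existing cutoff theorems concern models with attractive interactions [6, 7, 10], a structure that a general precision matrix does not have.

Our starting point is that the components of this mixture are described by the last iterate of noiseless SGD. Varre, Pillaud-Vivien and Flammarion [21] showed how to control that iterate without strong convexity. They turn the covariance recursion into a convolution inequality, sum it, and absorb the noise term into the left-hand side. We bring this method to the mixing problem.

**Main contributions.** For every Gaussian target we prove the following.

- From a typical starting point, the mixing time is the larger of the coupon-collector time and an explicit spectral time (Theorem 1).
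- From the mode, the spectral time is replaced by half the time at which the risk of noiseless SGD reaches $1$ (Theorem 2). In both cases the product condition is necessary and sufficient for cutoff (Corollary 1).
- We compute this second time for slow targets (Theorem 3) and for homogeneous targets (Theorem 4).

Two further tools connect the covariance recursion to total variation. One is a determinant inequality for products of random projections. The other shows that such a product already has small operator norm at the predicted cutoff time.

### 1.1 Related Work

**Rates for the Gibbs sampler.** The correspondence between Gaussian Gibbs sampling and the Gauss–Seidel iteration is classical [11]. The asymptotic rates are computed in [1, 18]. Entropy contraction for strongly log-concave targets is proved in [2]. These results bound the mixing time but do not give cutoff.

**Cutoff on continuous spaces.** Cutoff is known for products of Ornstein–Uhlenbeck processes [5] and, under the product condition, for non-negatively curved diffusions [19]. It is characterized in [22] for the unadjusted Langevin algorithm on Gaussian targets. The closest results for the Gibbs sampler treat one-dimensional interfaces [7], the two-dimensional free field [10], and free fields on general graphs started from superharmonic functions [6]. The analysis of the chain as a mixture of Gaussians is proposed in [10, Remark 1.6]. We know of no earlier cutoff theorem for general precision matrices, even well-conditioned ones.

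**Last iterates and other tools.** The optimal worst-case last-iterate rate for noiseless least-squares was recently obtained in [9]. Convolution equations for SGD, and the critical exponent that reappears in Theorem 4, are studied in [17]. Bounding the $L^2$ distance of a mixture through two independent copies follows [14, 16]. Our determinant inequality is a rank-two relative of the rank-one identities of [15]. One step uses the matrix Laplace transform method for martingales [3, 20].

## 2 Set-up: The Gibbs Sampler on a Gaussian Target

The target is $\pi=\mathcal N(0,Q^{-1})$ on $\mathbb R^n$, with $n\ge2$ and $Q$ positive definite. The sampler commutes with translations and with rescalings of the coordinates, so we assume $Q_{ii}=1$ without loss of generality. The eigenvalues of $Q$ are $\lambda=\lambda_1\le\dots\le\lambda_n$, and $\lambda\le1$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

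**The sampler.** Each coordinate has an independent Poisson clock of rate one. When clock $i$ rings, $x_i$ is replaced by $x_i-(Qx)_i+\xi$, where $\xi$ is a fresh standard Gaussian. The resulting chain $(X_t)$ has spectral gap $\lambda$ [1].

**Whitened coordinates.** Put $Z_t=Q^{1/2}X_t$, $a_i=Q^{1/2}e_i$ and $P_i=a_ia_i^\top$. Then $|a_i|=1$ and $\sum_iP_i=Q$. The target becomes $\mathcal N(0,I)$, and an update reads $Z\leftarrow(I-P_i)Z+\xi a_i$.

Let $\Pi_t$ be the product of the matrices $I-P_i$ over the rings in $[0,t]$, with later rings on the left. By induction on the rings, conditionally on the clocks and on $Z_0$,
$$Z_t\sim\mathcal N\big(\Pi_tZ_0,\ I-\Pi_t\Pi_t^\top\big).\tag{1}$$

**Noiseless SGD.** The vector $\Pi_tz$ is the last iterate of SGD with step size $1$ on the losses $\frac12\langle a_i,\cdot\rangle^2$, which have a common minimizer. For a standard Gaussian initialization, the covariance of this iterate and its expected squared error, which we call the risk, are
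$$M_t=\mathbb E\,\Pi_t\Pi_t^\top,\qquad F(t)=\operatorname{tr}M_t .$$
We define two times $\tau$ and $\tau_0$ by
$$\operatorname{tr}e^{-2\tau Q}=1,\qquad F(2\tau_0)=1.$$
By Lemma 2 below, they are well defined and $\tau/2\le\tau_0\le\tau$.

**Mixing times.** Let $d_x(t)$ be the total variation distance between $\pi$ and the law of $X_t$ started at $x$. Let $d_\pi(t)=\int d_x(t)\,\pi(dx)$. Both functions are non-increasing. We write $t_x(\varepsilon)$ and $t_\pi(\varepsilon)$ for the first times at which they are at most $\varepsilon$.

A sequence of chains has *cutoff* if $t(\varepsilon)/t(1-\varepsilon)\to1$ for every $\varepsilon\in(0,1)$. The *product condition* is $\lambda\,t(1/4)\to\infty$. By Markov's inequality, cutoff for $d_\pi$ gives cutoff at the same time from all starting points in a set of $\pi$-measure $1-o(1)$.

**Why the start must be restricted.** The product condition cannot suffice from arbitrary points. Take $n=2$, $Q_{12}=\rho\in(0,1)$ and $x=(h,0)$ with $h\to\infty$. If clock $1$ rings first, the chain coincides from then on with the chain started at $0$. If clock $2$ rings first, the mean in (1) is $h\Pi_ta_1$, and $\Pi_ta_1$ never vanishes. Hence $t_x(3/4)$ stays bounded while $t_x(1/4)\to\infty$.

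## 3 Mixing times of the Gibbs sampler

**Summary of the results.** The first two theorems need no assumption on $Q$. The last two make $\tau_0$ explicit. The table gives the cutoff times when the product condition holds.

| Theorem | Start | Assumption | Cutoff time |
|---|---|---|---|
| 1 | typical | none | $\max(\ln n,\tau)$ |
| 2 | mode | none | $\max(\ln n,\tau_0)$ |
| 3 | mode | slow target | $\tau/2$ |
| 4 | mode | homogeneous target | $\max\big(1,\frac1{2\gamma}\big)\ln n$ |

### 3.1 Arbitrary targets

**Theorem 1.** *For all $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ such that, for every $n$ and $Q$,*
$$\max(\ln n,\tau)-\frac C\lambda\ \le\ t_\pi(\varepsilon)\ \le\ \max\big((1+\delta)\ln n,\ \tau\big)+\frac C\lambda .$$

So there are only two obstacles to mixing. Before time $\ln n$, some coordinate has never been updated. Before time $\tau$, a linear statistic still detects the starting point. When $\tau\ge(1+\delta)\ln n$, the transition takes place within a bounded number of relaxation times.

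In practice the chain is often started at the output of an optimization algorithm. The next theorem covers the mode and a neighbourhood of it.

**Theorem 2.** *Let $T_0=\max(\ln n,\tau_0)$. For all $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ such that, for every $n$, every $Q$ and every $x$ with $x^\top Qx\le e^{\lambda T_0}$,*
$$T_0-\frac C\lambda\ \le\ t_x(\varepsilon)\ \le\ (1+\delta)T_0+\frac C\lambda .$$

From the mode, $Z_t$ has covariance $I-M_t$, and $\|M_t\|_F^2=F(2t)$. The chain therefore mixes once every coordinate has been updated and its covariance is right in Frobenius norm.

**Corollary 1.** *For any sequence of Gaussian targets, the following are equivalent: cutoff from a typical start; cutoff from the mode; the product condition for either start; and $\lambda\max(\ln n,\tau)\to\infty$.*

In particular, cutoff holds whenever $Q$ has condition number $o(\ln n)$.

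### 3.2 Slow targets

The Langevin diffusion $dX=-QX\,dt+\sqrt2\,dB$ started at $0$ has whitened covariance $I-e^{-2tQ}$. Its analogue of $\tau_0$ is therefore $\tau/2$.

**Assumption 1 (slow target).** Along the sequence, $\tau/\ln n\to\infty$ and $\lambda\tau\to\infty$.

**Theorem 3.** *Under Assumption 1, the chain started at the mode has cutoff at time $\tau/2$.*

For these targets the Gibbs sampler matches the diffusion, and starting at the mode halves the mixing time. Section 5 shows that a large constant value of $\tau/\ln n$ would not be enough.

### 3.3 Homogeneous targets

When $\lambda$ stays bounded below, the noise of SGD can change the leading constant.

**Assumption 2 (homogeneous target).** Every power of $Q$ has a constant diagonal. As $n\to\infty$, $\|Q\|$ stays bounded, the empirical spectral distribution of $Q$ converges weakly to a measure $\sigma$, and $\lambda\to\lambda_\infty:=\min\operatorname{supp}\sigma>0$.

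The first condition holds for stationary fields on a torus. Define
$$J(u)=\int\frac{y^2}{2y-u}\,\sigma(dy),\qquad\gamma=\sup\{u<2\lambda_\infty:\ J(u)\le1\}.$$
Since $J(\lambda_\infty)\le\int y\,\sigma(dy)=1$, we have $\lambda_\infty\le\gamma\le2\lambda_\infty$.

**Theorem 4.** *Under Assumption 2, $\tau_0\sim\ln n/(2\gamma)$, and the chain started at the mode has cutoff at time $\max\big(1,\frac1{2\gamma}\big)\ln n$.*

Whenever $\gamma<2\lambda_\infty$, this is strictly later than the time $\ln n/(4\lambda_\infty)$ of the diffusion.

## 4 The SGD recursions and an outline of the proofs

**Elementary properties.** We have $\mathbb E\,\Pi_t=e^{-tQ}$, and $\|\Pi_t\|\le1$ is non-increasing. Reversing time shows that $\Pi_t^\top$ has the law of $\Pi_t$. Hence, for an independent copy $\Pi_t'$,
$$(\Pi_t')^\top\Pi_t\overset{d}=\Pi_{2t}.\tag{2}$$
Put $r_i(s)=\Pi_{s-}^\top a_i$. A ring of clock $i$ changes $\Pi$ by $-a_ir_i^\top$ and $\Pi^\top\Pi$ by $-r_ir_i^\top$. Therefore, on every trajectory,
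$$\sum_{\text{rings }(i,s)}r_i(s)r_i(s)^\top\preceq I.\tag{3}$$

**The covariance recursion.** For a symmetric matrix $A$, we have $\mathbb E\,\Pi_tA\Pi_t^\top=e^{-t\mathcal L}A$, where
$$\mathcal LA=\sum_i\big[A-(I-P_i)A(I-P_i)\big]=QA+AQ-\sum_iP_iAP_i.\tag{4}$$
The operator $\mathcal L$ is self-adjoint and non-negative for the Frobenius inner product. Equation (4) is the continuous-time form of the recursion in [21]. Their argument gives a variance bound that does not involve $\lambda$.

**Lemma 1 (Variance of the last iterate).** *For all $z\in\mathbb R^n$ and $t\ge2$,*
$$\mathbb E\,|(\Pi_t-e^{-tQ})z|^2\le\frac{2+\ln t}{t}\,|z|^2 .$$

**Lemma 2 (The risk).** *For all $s,t\ge0$, we have $\mathbb E|\Pi_tz|^2\le e^{-\lambda t}|z|^2$, $F(t+s)\le e^{-\lambda s}F(t)$, $F(2t)=\|M_t\|_F^2$, and*
$$\operatorname{tr}e^{-2tQ}\le F(t)\le\operatorname{tr}e^{-tQ}.$$

**From second moments to total variation.** By (1) and (2), the $L^2$ distance to equilibrium is the expectation of a determinant involving $\Pi_{2t}$. This is an exponential moment. The next lemma bounds such moments by the first two moments of $\Pi_t$.

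**Lemma 3 (Determinant inequality).** *Let $S(X)=I+\beta(X+X^\top)+X^\top AX$, with $\beta\in\mathbb R$ and $A$ symmetric. If $S(X)$ is positive definite whenever $\|X\|\le1$, then*
$$\mathbb E\det S(\Pi_t)\le\det\mathbb E\,S(\Pi_t)\le\exp\big(2\beta\operatorname{tr}e^{-tQ}+\operatorname{tr}(AM_t)\big).$$

**Discarding the singular components.** To apply Lemma 3, we must first remove the components of (1) with $\|\Pi_t\|$ close to $1$. The bound $\mathbb E\|\Pi_t\|^2\le F(t)$ does this only after time $2\tau_0$, which is too late. The last lemma does it in time.

**Lemma 4 (Operator norm).** *For all $\varepsilon,\delta\in(0,1)$ there is $K=K(\varepsilon,\delta)$ such that, for every $n$, $Q$ and $T\ge\max(\ln n,\ \tau/2,\ K/\lambda)$,*
$$\mathbb P\big(\|\Pi_{(1+\delta)T}\|>1/4\big)\le\varepsilon .$$

Its proof first shows that the product is small apart from a matrix whose rank is polynomial in $T$. Lemma 1 then removes that matrix in a bounded number of further rounds.

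## 5 Examples

**Bayesian linear regression.** Take a flat prior and a design with $N$ independent standard Gaussian rows, where $n/N\to c\in(0,1)$. The matrix $Q$ is dense and has entries of both signs. Its spectral distribution converges to the Marchenko–Pastur law, and $\lambda$ converges to the lower edge $(1-\sqrt c)^2$ [4]. Theorem 1 gives cutoff from typical starts at time $\max\big(1,\frac1{2(1-\sqrt c)^2}\big)\ln n$.

**Independent pairs.** Let $Q$ consist of $n/2$ diagonal blocks of size two, with off-diagonal entry $\rho\in[0,1)$. Then $\lambda=1-\rho$ and $J(1-\rho^2)=1$. Thus $\gamma=1-\rho^2$ and $\tau_0/\tau\to1/(1+\rho)$. Both bounds in $\tau/2\le\tau_0\le\tau$ are therefore sharp. Moreover the conclusion of Theorem 3 fails for every fixed $\rho$, although $\tau/\ln n$ is large when $\rho$ is close to $1$.

**The planar free field from the flat configuration.** On a box of side $L$, we have $\lambda\asymp L^{-2}$ and $\tau=O(L^2)$. The chain started at $0$ thus mixes in time $O(L^2)$ and has no cutoff, as expected in [10, Remark 1.3].

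## 6 Conclusion and Perspectives

For Gaussian targets, the product condition characterizes cutoff of the Gibbs sampler from typical points and from the mode. The cutoff time is determined by the dimension and the first two moments of noiseless SGD. We have not treated the worst case over large sets of starting points, where the example of Section 2 shows that a single update can matter. We also leave open the size of the window in Theorem 2, and the extension to log-concave targets, for which (1) has no direct analogue.

# Appendix

**Organization of the Appendix.** Appendix A proves Lemmas 1–4. Appendix B deduces the theorems and the corollary.

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

Let $f_i(t)=\mathbb E|\Pi_ta_i|^2$, and let $C_t$ be the covariance matrix of $\Pi_tz$. By (4),
$$\dot C_t=-\mathcal LC_t+\sum_j\langle a_j,e^{-tQ}z\rangle^2P_j,\qquad C_0=0.$$
Since $\operatorname{tr}(e^{-u\mathcal L}P_j)=f_j(u)$, variation of constants gives
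$$\mathbb E|(\Pi_t-e^{-tQ})z|^2=\int_0^t\sum_j\langle a_j,e^{-sQ}z\rangle^2f_j(t-s)\,ds.\tag{5}$$
Taking $z=a_i$ closes the recursion:
$$f_i(t)=(Qe^{-2tQ})_{ii}+\int_0^t\sum_j(Qe^{-sQ})_{ij}^2\,f_j(t-s)\,ds .$$
The first term has integral $1/2$ over $[0,\infty)$. The kernel has total mass $\int_0^\infty(Q^2e^{-2sQ})_{ii}\,ds=Q_{ii}/2=1/2$.

Following [21], we integrate the recursion. The finite quantity $I_t=\max_i\int_0^tf_i$ satisfies $I_t\le\frac12+\frac12I_t$, so $I_t\le1$. As $f_i$ is non-increasing, $f_i(t)\le\min(1,1/t)$. (This rate is also known from the analysis of coordinate descent [13].)

In (5), we have $\sum_j\langle a_j,e^{-sQ}z\rangle^2=z^\top Qe^{-2sQ}z$. The range $s\le t/2$ contributes at most $\frac2t\cdot\frac12|z|^2$. For $s\ge t/2$ we have $\|Qe^{-2sQ}\|\le1/t$, so this range contributes at most $(1+\ln t)|z|^2/t$. ∎

### A.2 Proof of Lemma 2

We have $\frac d{dt}\mathbb E|\Pi_tz|^2=-\mathbb E\,(\Pi_tz)^\top Q\,\Pi_tz\le-\lambda\,\mathbb E|\Pi_tz|^2$. This gives the first claim, and the second after summing over an orthonormal basis. The identity $F(2t)=\operatorname{tr}M_t^2$ follows from (2). Jensen's inequality gives $M_t\succeq e^{-2tQ}$, hence the lower bound on $F$.

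For the upper bound, introduce the reflections $R_i=I-2P_i$. Then
$$-\mathcal LA=-\tfrac12(QA+AQ)+\tfrac14\sum_i(R_iAR_i-A).$$
Let $W_t$ start at $I$, follow $\dot W=-\frac12QW$, and be multiplied on the left by $R_i$ at rate $1/4$ for each $i$. Then $\mathbb E\,W_tW_t^\top$ solves the same linear equation as $M_t$, so the two are equal.

The matrix $W_t$ is a product of orthogonal matrices and of factors $e^{-s_jQ/2}$ with $\sum_js_j=t$. Hölder's inequality for Schatten norms, with exponents $2t/s_j$, gives
$$\|W_t\|_F\le\prod_j\big(\operatorname{tr}e^{-tQ}\big)^{s_j/(2t)}=\big(\operatorname{tr}e^{-tQ}\big)^{1/2}.\qquad∎$$

### A.3 Proof of Lemma 3

Let $S_s$ be the conditional expectation of $S(\Pi_t)$ given the clocks up to time $s\le t$. It is a bounded, positive definite martingale. With $B_s=e^{-(t-s)Q}$ and $A_s=\mathbb E\,\Pi_{t-s}^\top A\Pi_{t-s}$,
$$S_s=I+\beta(B_s\Pi_s+\Pi_s^\top B_s)+\Pi_s^\top A_s\Pi_s .$$
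A ring of clock $i$ changes $S_s$ by
$$\Delta_i=-(r_iy_i^\top+y_ir_i^\top),\qquad y_i=\beta B_sa_i+\Pi_{s-}^\top A_sa_i-\tfrac12(a_i^\top A_sa_i)\,r_i .$$
Between rings, the backward Kolmogorov equation gives $\dot S_s=-\sum_i\Delta_i$. The drift of $\det S_s$ is therefore
$$\sum_i\Big[\det(S+\Delta_i)-\det S\cdot\big(1+\operatorname{tr}(S^{-1}\Delta_i)\big)\Big],\qquad S=S_{s-}.$$
By Sylvester's determinant identity and the Cauchy–Schwarz inequality,
$$\frac{\det(S+\Delta_i)}{\det S}=(1-r_i^\top S^{-1}y_i)^2-(r_i^\top S^{-1}r_i)(y_i^\top S^{-1}y_i)\le1-2r_i^\top S^{-1}y_i .$$
The right-hand side equals $1+\operatorname{tr}(S^{-1}\Delta_i)$, so the drift is non-positive. Hence $\mathbb E\det S_t\le\det S_0$. The second inequality of the lemma is $\det S_0\le\exp\operatorname{tr}(S_0-I)$. ∎

### A.4 Proof of Lemma 4

Fix $\delta\in(0,1)$. Consider any sequence of pairs $(Q,T)$ with $T\ge\max(\ln n,\tau/2)$ and $\lambda T\to\infty$. Since $\delta$ is arbitrary, it suffices to show that $\|\Pi_{(1+3\delta)T}\|\to0$ in probability. Note that $T\to\infty$, because $\lambda\le1$.

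Define $b>0$ by $(1+\delta)(1-e^{-b})=1+\delta/2$. Put
$$\kappa=\frac{4b}\delta,\qquad\mu=\frac{\kappa\ln T}T,$$
so that eventually $\mu\le1$. Let $P_0$ be the spectral projection of $Q$ on $[0,\mu)$, and let $k$ be its rank. Since $\operatorname{tr}e^{-4TQ}\le1$, we have $k\le e^{4\mu T}=T^{4\kappa}$.

Add an independent clock of rate one that applies $I-P_0$, and call the resulting product $\tilde\Pi_t$. In Steps 1 and 2, $r_i(s)$ stands for $\tilde\Pi_{s-}^\top a_i$. Inequality (3) still holds for the rings of clocks $1,\dots,n$, because the new clock also decreases $\tilde\Pi^\top\tilde\Pi$.

**Step 1: the vectors $r_i$ become short.** We have $\sum_{i=0}^nP_i\succeq\mu I$. Let $q=b/\mu$. For a unit vector $u$, subadditivity of $y\mapsto1-e^{-y}$ gives
$$\sum_{i=0}^n\Big(1-(1-|P_iu|^2)^q\Big)\ge\sum_{i=0}^n\big(1-e^{-q|P_iu|^2}\big)\ge1-e^{-b}.$$
Applying the generator to $z\mapsto|z|^{2q}$, we obtain $\mathbb E|\tilde\Pi_su|^{2q}\le e^{-(1-e^{-b})s}$. By time reversal the same bound holds for $\tilde\Pi_s^\top$. Since $T^q=e^{\delta T/4}$, Markov's inequality gives, for $s\ge(1+\delta)T$,
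$$\mathbb P\big(|r_i(s)|^2>1/T\big)\le e^{-(1+\delta/4)T}.$$
Let $\mathcal I=((1+\delta)T,(1+2\delta)T]$. As $n\le e^T$,
$$\mathbb E\sum_{i=1}^n\int_{\mathcal I}\mathbf 1\{|r_i(s)|^2>1/T\}\,ds\le Te^{-\delta T/4}\to0.\tag{6}$$

**Step 2: the modified product is small.** Define the predictable matrices
$$D_i(s)=-T\,r_ir_i^\top\,\mathbf 1\{|r_i|^2\le1/T,\ s\in\mathcal I\}.$$
They satisfy $-I\preceq D_i\preceq0$. With $N_i$ the counting process of clock $i$, set
$$Y_t=\sum_{i=1}^n\int_0^tD_i\,dN_i+\sum_{i=1}^n\int_0^t(I-e^{D_i})\,ds .$$
The drift of $\operatorname{tr}e^{Y_t}$ is $\sum_i[\operatorname{tr}e^{Y+D_i}-\operatorname{tr}(e^Ye^{D_i})]$. It is non-positive by the Golden–Thompson inequality $\operatorname{tr}e^{Y+D}\le\operatorname{tr}(e^Ye^D)$. So at $t_1=(1+2\delta)T$ we have $\mathbb E\operatorname{tr}e^{Y_{t_1}}\le n$. Hence $Y_{t_1}\preceq2T\,I$ with probability at least $1-ne^{-2T}\to1$.

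On the other hand, (3) and $I-e^{D_i}\succeq-D_i/2$ give
$$Y_{t_1}\succeq-T\,I+\frac T2\int_{\mathcal I}\sum_ir_ir_i^\top\,\mathbf 1\{|r_i|^2\le1/T\}\,ds .$$
The last integral is thus at most $6I$ with probability tending to one. By (6) and $|r_i|\le1$, removing the indicator adds at most $I$, again with probability tending to one. Since $\tilde\Pi_s^\top\tilde\Pi_s$ is non-increasing, on these events
$$\lambda\delta T\ \tilde\Pi_{t_1}^\top\tilde\Pi_{t_1}\preceq\int_{\mathcal I}\tilde\Pi_s^\top Q\,\tilde\Pi_s\,ds=\int_{\mathcal I}\sum_ir_ir_i^\top ds\preceq7I .$$
Therefore $\|\tilde\Pi_{t_1}\|\to0$ in probability.

**Step 3: removing the modification.** Let $E=\Pi_{t_1}-\tilde\Pi_{t_1}$. Each ring of the extra clock changes the product by a matrix of rank at most $k$, and $\|E\|\le2$. Hence
$$\mathbb E\|E\|_F^2\le4kt_1\le12\,T^{4\kappa+1}.$$
Fix an integer $m>4\kappa+1$. Cut $(t_1,t_1+\delta T]$ into $m$ intervals of length $w=\delta T/m$. Let $\Pi^{(1)},\dots,\Pi^{(m)}$ be the unmodified products over these intervals, and let $\Xi_j=\Pi^{(j)}-e^{-wQ}$. Expanding the product of the $\Xi_j$ gives
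$$\|\Pi^{(m)}\cdots\Pi^{(1)}-\Xi_m\cdots\Xi_1\|\le(1+e^{-\lambda w})^m-1\to0 .$$
The matrices $E,\Xi_1,\dots,\Xi_m$ are independent. Applying Lemma 1 to each column $m$ times,
$$\mathbb E\|\Xi_m\cdots\Xi_1E\|_F^2\le12\,T^{4\kappa+1}\Big(\frac{2+\ln w}w\Big)^m\to0 .$$
Finally, $\Pi_{(1+3\delta)T}=\Pi^{(m)}\cdots\Pi^{(1)}(\tilde\Pi_{t_1}+E)$, so
$$\|\Pi_{(1+3\delta)T}\|\le\|\tilde\Pi_{t_1}\|+2\big((1+e^{-\lambda w})^m-1\big)+\|\Xi_m\cdots\Xi_1E\|_F .$$
All three terms tend to zero in probability. ∎

## B Proofs of the main results

Three facts are shared by the proofs of Theorems 1 and 2.

First, a coordinate whose clock has not rung keeps its initial value, and this event is $\pi$-null. So $d_x(t)\ge1-\exp(-ne^{-t})$ for every $x$. As $\lambda\le1$, this gives the lower bound $\ln n-C/\lambda$ in both theorems.

Second, for symmetric $G$ with $\|G\|<1$, let $q_G$ be the density of $\mathcal N(0,I-G)$ with respect to the standard Gaussian measure. With $\Sigma=I-G$ and $\Sigma'=I-G'$, a Gaussian integral gives
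$$\langle q_G,q_{G'}\rangle_{L^2}=\det\big(\Sigma(\Sigma^{-1}+\Sigma'^{-1}-I)\Sigma'\big)^{-1/2}=\det(I-GG')^{-1/2}.\tag{7}$$

Third, let $\mathcal G=\{\|\Pi_t\|\le1/4\}$ and $p_t=1-\mathbb P(\mathcal G)$. Consider a mixture of the laws $\mathcal N(0,I-G)$, where $G$ is a function of $\Pi_t$ with $\|G\|<1$ on $\mathcal G$. The function $q=\mathbb E[\mathbf 1_{\mathcal G}\,q_G]$ has integral $1-p_t$. The total variation distance from the mixture to the standard Gaussian is therefore at most
$$p_t+\|q-1\|_{L^2}=p_t+\big(\|q\|_{L^2}^2-1+2p_t\big)^{1/2}.\tag{8}$$

### B.1 Proof of Theorem 1

Take $Z_0\sim\mathcal N(0,I)$. Then $d_\pi(t)$ is the distance between the law of $(Z_0,Z_t)$ and the standard Gaussian on $\mathbb R^{2n}$. By (1), given the clocks, this pair has law $\mathcal N(0,I-G)$ with
$$G=-\begin{pmatrix}0&\Pi_t^\top\\\Pi_t&0\end{pmatrix}.$$
Write $\theta=\operatorname{tr}e^{-2tQ}$.

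**Upper bound.** For two independent copies, (7) equals $\det(I-X)^{-1}$ with $X=(\Pi_t')^\top\Pi_t$. If both copies lie in $\mathcal G$, then $\|X\|\le1/16$, and
$$-\ln\det(I-X)=\sum_{j\ge1}\frac{\operatorname{tr}X^j}j\le\operatorname{tr}X+\|X\|_F^2 .$$
Let $Y=\frac12(X+X^\top)+4X^\top X$. For every $X$,
$$I+Y=(\tfrac14I+2X)^\top(\tfrac14I+2X)+\tfrac{15}{16}I\succeq\tfrac{15}{16}I .$$
When $\|X\|\le1/16$ we also have $\|Y\|_F\le\frac54\|X\|_F$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\ln\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2\ge\operatorname{tr}X+\big(4-\tfrac{25}{16}\big)\|X\|_F^2\ge-\ln\det(I-X).$$
Since $\det(I+Y)>0$ for every $X$, we may drop the indicators. By (2) and Lemmas 3 and 2,
$$\|q\|_{L^2}^2\le\mathbb E\det(I+Y)\le\exp\big(\theta+4F(2t)\big)\le e^{5\theta}.$$

Now take $t=\max((1+\delta)\ln n,\tau)+s/\lambda$. Then $\theta\le e^{-2s}$ and $t/(1+\delta)\ge\max(\ln n,\tau/2,s/(2\lambda))$. By Lemma 4, $p_t\to0$ as $s\to\infty$, uniformly in $n$ and $Q$. So (8) is at most $\varepsilon$ for some $s=s(\varepsilon,\delta)$.

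**Lower bound.** Let $B=e^{-tQ}$, so that $\|B\|_F^2=\theta$, and consider $W=Z_t^\top BZ_0$. Under the standard Gaussian on $\mathbb R^{2n}$, this statistic has mean $0$ and variance $\theta$.

For the chain, given the clocks, its mean is $\operatorname{tr}(B\Pi_t)$. By Wick's formula its conditional variance is $\theta+\operatorname{tr}(B\Pi_t^\top B\Pi_t^\top)\le2\theta$.

The martingale $u\mapsto\operatorname{tr}(Be^{-(t-u)Q}\Pi_u)$ goes from $\theta$ to $\operatorname{tr}(B\Pi_t)$. Its jumps are at most $|Br_i|$ in absolute value, so by (3) its quadratic variation is at most $\theta$. Hence $W$ has mean $\theta$ and variance at most $3\theta$.

Chebyshev's inequality for the event $\{W>\theta/2\}$ gives $d_\pi(t)\ge1-16/\theta$. If $t=\tau-s/\lambda\ge0$, then $\theta\ge e^{2s}$. Thus $t_\pi(\varepsilon)\ge\tau-C/\lambda$. ∎

### B.2 Proof of Theorem 2

Let $\eta=\Pi_tQ^{1/2}x$ and $\theta=F(2t)$. By Lemma 2 and the assumption on $x$, we have $\mathbb E|\eta|^2\le e^{\lambda(T_0-t)}$.

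**Upper bound.** Suppose first that $x=0$, so that $G=\Pi_t\Pi_t^\top$. With $X$ as above, (7) equals $\det(I-X^\top X)^{-1/2}$. This is at most $\det(I+X^\top X)$ when $\|X\|\le1/16$. By (2) and Lemma 3, $\|q\|_{L^2}^2\le e^\theta$.

For general $x$, the covariance in (1) is at least $\frac{15}{16}I$ on $\mathcal G$. On this event, shifting the mean by $\eta$ changes the law by at most $|\eta|$ in total variation. With (8), this gives
$$d_x(t)\le2p_t+\big(e^\theta-1+2p_t\big)^{1/2}+e^{\lambda(T_0-t)/2}.$$
Take $t=(1+\delta)T_0+s/\lambda$. Then $\theta\le e^{-2s}$. Since $\tau_0\ge\tau/2$, Lemma 4 applies as before. The right-hand side tends to $0$ as $s\to\infty$, uniformly in $n$, $Q$ and $x$.

**Lower bound.** We may assume $T_0=\tau_0$. Consider $W=\operatorname{tr}M_t-Z_t^\top M_tZ_t$, and recall that $0\preceq M_t\preceq I$ and $\|M_t\|_F^2=\theta$. At equilibrium, $W$ has mean $0$ and variance $2\theta$.

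For the chain, put $U=\operatorname{tr}(\Pi_t^\top M_t\Pi_t)$. Given the clocks, $W$ has mean at least $U-|\eta|^2$ and variance at most $2\theta+4|\eta|^2$.

We have $e^{-y}\le1-y/2$ on $[0,1]$. Lemma 3 with $\beta=0$ and $A=-M_t/2$ therefore gives
$$\mathbb E\,e^{-U}\le\mathbb E\det\big(I-\tfrac12\Pi_t^\top M_t\Pi_t\big)\le e^{-\theta/2}.$$
Hence $\mathbb P(U\le\theta/4)\le e^{-\theta/4}$. When $U>\theta/4$ and $|\eta|^2\le\theta/8$, the conditional mean of $W$ is at least $\theta/8$ and its conditional variance is at most $3\theta$. Chebyshev's inequality for $\{W>\theta/16\}$ gives
$$1-d_x(t)\le e^{-\theta/4}+\frac{8e^{\lambda(T_0-t)}}\theta+\frac{1280}\theta .$$
If $t=\tau_0-s/\lambda\ge0$, then $\theta\ge e^{2s}$ and $e^{\lambda(T_0-t)}=e^s$. The right-hand side thus tends to $0$ uniformly as $s\to\infty$. ∎

### B.3 Proof of Corollary 1

Let $T=\max(\ln n,\tau)$, so that $T/2\le T_0\le T$. By Theorems 1 and 2, each product condition is equivalent to $\lambda T\to\infty$. Since $\delta$ is arbitrary, this implies both cutoffs.

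Conversely, suppose that $\lambda T$ is bounded along a subsequence. Then $\lambda\,t(1/2)\le C$ along it, for both starts. For two laws $\nu,\nu'$ at total variation distance $d$ and any statistic $W$, the Cauchy–Schwarz inequality gives
$$\big(\nu(W)-\nu'(W)\big)^2\le2d\,\big(\nu(W^2)+\nu'(W^2)\big).$$
Let $v$ be a unit eigenvector of $Q$ for $\lambda$. For the typical start, take $W=\langle v,Z_0\rangle\langle v,Z_t\rangle$, whose mean is $e^{-\lambda t}$. For the mode, take $W=1-\langle v,Z_t\rangle^2$, whose mean is $v^\top M_tv\ge e^{-2\lambda t}$.

In both cases the equilibrium mean is $0$, and the two second moments sum to at most $4$. So $d(t)\ge e^{-4\lambda t}/8$. For small $\varepsilon$ this gives $t(\varepsilon)\ge2C/\lambda\ge2\,t(1-\varepsilon)$, and there is no cutoff. ∎

### B.4 Proof of Theorem 3

Fix $\delta\in(0,1/4)$. We show that, for every $Q$ and $t>0$,
$$F(t)\le9\delta^{-4}\operatorname{tr}e^{-(2-4\delta)tQ}+ne^{-\delta t/2}.\tag{9}$$
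This implies
$$\frac\tau2\le\tau_0\le\max\Big(\frac\tau{2-4\delta}+\frac{C(\delta)}\lambda,\ \frac{\ln(2n)}\delta\Big).$$
Under Assumption 1 it follows that $\tau_0\sim\tau/2$, and Theorem 2 concludes.

**A damped recursion.** Let $0<\mu\le\delta/2$, and let $k(\mu)$ be the number of eigenvalues of $Q$ below $\mu$. Let $\tilde Q$ be obtained by raising these eigenvalues to $\mu$. Then $D=\tilde Q-Q$ satisfies $\|D\|_F\le\mu\sqrt{k(\mu)}$. Let $\tilde M$ solve
$$\dot{\tilde M}=-\mathcal L\tilde M-D\tilde M-\tilde MD,\qquad\tilde M_0=I.$$
Equivalently,
$$\tilde M_t=e^{-2t\tilde Q}+\int_0^t\sum_j(a_j^\top\tilde M_{t-s}a_j)\ e^{-s\tilde Q}P_je^{-s\tilde Q}\,ds.\tag{10}$$
Iterating (10) shows that $\tilde M_t\succeq0$.

Put $u=2(1-\delta)\mu\le\delta$. For $y>0$ and $\tilde y=\max(y,\mu)$, we have $2\tilde y-u\ge2\delta\tilde y$. Consequently
$$\frac y{2\tilde y-u}\le\frac1{2\delta},\qquad\frac{y^2}{2\tilde y-u}\le\frac y2+\frac u2\cdot\frac y{2\tilde y-u}\le\frac y2+\frac14 .$$
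Let $g_t=\max_i\sup_{s\le t}e^{us}a_i^\top\tilde M_sa_i$. Testing (10) against $a_i$ and using $Q_{ii}=1$ gives
$$g_t\le1+g_t\max_i\big(Q^2(2\tilde Q-u)^{-1}\big)_{ii}\le1+\tfrac34g_t .$$
So $g_t\le4$. Returning to (10),
$$e^{ut}\tilde M_t\preceq I+4Q(2\tilde Q-u)^{-1}\preceq(3/\delta)\,I.$$

**The low spectrum of $\mathcal L$.** Let $\mathcal E_v$ be the spectral projection of $\mathcal L$ on $[0,v]$, with $v=(2-4\delta)\mu$. The matrix $e^{s\mathcal L}\mathcal E_v\tilde M_s$ tends to $0$ as $s\to\infty$, because $u-v=2\delta\mu>0$. Its derivative is $-e^{s\mathcal L}\mathcal E_v(D\tilde M_s+\tilde M_sD)$. Therefore
$$\|\mathcal E_v(I)\|_F\le\int_0^\infty e^{vs}\cdot2\mu\sqrt{k(\mu)}\cdot\frac3\delta\,e^{-us}\,ds=\frac{3\sqrt{k(\mu)}}{\delta^2}.$$
As $\mu$ varies, this covers every $v\in(0,\delta/2]$. For larger $v$ we use $\|\mathcal E_v(I)\|_F^2\le n$. Inserting both bounds in
$$F(t)=\langle I,e^{-t\mathcal L}I\rangle=\int_0^\infty te^{-tv}\,\|\mathcal E_v(I)\|_F^2\,dv$$
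gives (9). ∎

### B.5 Proof of Theorem 4

If $A$ is a polynomial in $Q$, then $a_i^\top Aa_i=(QA)_{ii}=\frac1n\operatorname{tr}(QA)$. Hence $\mathcal LA=2QA-\frac1n\operatorname{tr}(QA)\,Q$, which is again a polynomial in $Q$. So $M_t$ is diagonal in an eigenbasis of $Q$, and the recursion on eigenspaces of [21] closes exactly:
$$\dot m_j=-2\lambda_jm_j+\frac{\lambda_j}n\sum_l\lambda_lm_l,\qquad m_j(0)=1.$$
Thus $F(t)=\mathbf 1^\top e^{-tH}\mathbf 1$, where $H_{jl}=2\lambda_j\mathbf 1_{j=l}-\lambda_j\lambda_l/n$.

**Upper bound on $F$.** Let $0<u<\gamma$. Then $J(u)<1$, so for large $n$ we have $u<2\lambda$ and $\frac1n\sum_j\lambda_j^2/(2\lambda_j-u)\le1$. By Cauchy–Schwarz, every $\psi\in\mathbb R^n$ satisfies
$$\frac1n\Big(\sum_j\lambda_j\psi_j\Big)^2\le\sum_j(2\lambda_j-u)\psi_j^2 .$$
This means $H\succeq uI$, so $F(t)\le ne^{-ut}$.

**Lower bound on $F$.** Let $u>\gamma$ with $u\ne2\lambda_\infty$. Set
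$$\psi_j=\frac{c\lambda_j}{2\lambda_j-u}\quad\text{if }u<2\lambda_\infty,\qquad\psi_j=c\,(u-2\lambda_j)_+\quad\text{if }u>2\lambda_\infty.$$
Here $c>0$ is a constant chosen so that $0\le\psi_j\le1$ for large $n$.

In the first case, $\frac1n\psi^\top(H-uI)\psi\to c^2(J(u)-J(u)^2)<0$. In the second case, $\psi^\top(H-uI)\psi\le0$ directly. In both cases $|\psi|^2\ge c'n$ for some $c'>0$ and all large $n$, because $\lambda_\infty\in\operatorname{supp}\sigma$.

The off-diagonal entries of $H$ are negative, so $e^{-tH}$ has non-negative entries. By this fact and Jensen's inequality,
$$F(t)\ge\psi^\top e^{-tH}\psi\ge|\psi|^2\exp\Big(-t\,\frac{\psi^\top H\psi}{|\psi|^2}\Big)\ge c'ne^{-ut}.$$

Letting $u\to\gamma$ in both bounds gives $\tau_0\sim\ln n/(2\gamma)$. Since $\lambda\ln n\to\infty$, Theorem 2 gives cutoff at the stated time. ∎
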